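# On multivariate discrete moment problems: how the moment set determines the attainable accuracy for submodular objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate discrete moment problem (MDMP) asks for the extreme values of $E[f(X)]$ when $X$ takes its values in a finite grid and some of its moments are known. The size of this linear program is exponential in the dimension. To obtain usable bounds in higher dimensions, Mádi-Nagy proposed keeping only the mixed moments that link one distinguished variable to each of the others. We determine how the choice of moments limits the accuracy of efficiently computable bounds.

Let $f$ be nonnegative, nondecreasing, submodular, and accessible through its values. Consider any family of downward closed moment sets of bounded order that include the variances, the family being closed under deletion of variables. We attach to it two graph invariants, a rank $d$ and a width $w$.

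- The maximum can be enclosed in polynomial time with every ratio below $c_d$, where $c_0=1$ and $c_{d+1}=1-e^{-c_d}$. Every ratio above $c_d$ requires exponentially many function values.
- The minimum can be enclosed with ratio $1/w$. This is optimal if the bivariate moments up to order three are given for each linked pair of variables. The sharp minimum is computable in polynomial time if and only if $w=1$.

For Mádi-Nagy's moment sets we thus obtain the sharp minimum, and the maximum within any ratio below $1-1/e$. No such family of unbounded dimension does better.

**Key words.** discrete moment problem, expectation bounds, linear programming, submodular functions, oracle complexity

**AMS subject classifications.** 60E15, 90C05, 90C27, 68Q17

## 1. Introduction

### 1.1. Discrete moment problems

Let $X=(X_1,\dots,X_s)$ take its values in $Z=Z_1\times\dots\times Z_s$, where $Z_j=\{z_{j0}<\dots<z_{jn_j}\}$. Suppose that all we know about its distribution are the moments $\mu_\alpha=E[X_1^{\alpha_1}\cdots X_s^{\alpha_s}]$ for $\alpha$ in a finite set $H\subset\mathbb N^s$. The sharp bounds $V_{\min}$ and $V_{\max}$ on $E[f(X)]$ are the optimum values of

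$$
\min\,(\max)\ \sum_{z\in Z}f(z)P(z)\quad\text{subject to}\quad \sum_{z\in Z}z^\alpha P(z)=\mu_\alpha\ \ (\alpha\in H),\qquad P\ge0. \tag{1.1}
$$

For $s=1$ and higher order convex $f$, Prékopa [20] described all dual feasible bases of (1.1). He also began the study of the multivariate problem [21]. The standard moment set there is

$$
H=\{\alpha:\ \alpha_1+\dots+\alpha_s\le m\}, \tag{1.2}
$$

possibly with further univariate moments. For $s=2$, Mádi-Nagy and Prékopa [17] found many dual feasible bases for it.

### 1.2. The choice of the moment set

To reach higher dimensions, Mádi-Nagy [16] replaced (1.2) by

$$
H=\{ke_1+le_j:\ k+l\le m,\ 2\le j\le s\}\cup\{ke_j:\ k\le m_j,\ 1\le j\le s\}, \tag{1.3}
$$

where the $e_j$ are the unit vectors. We call (1.3) the *star*. His Min Algorithm gives bounds for the star that use only a few values of $f$. One application is to bound an expected utility from above. Such a utility function is increasing and has nonpositive mixed second differences; that is, it is submodular. In the experiments of [16] the bounds were usually close to the sharp ones, but no guarantee was given. Example 6.2 shows that they can be off by a factor of order $\sqrt s$.

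This raises a question about the whole approach. *For which moment sets can one come close to the sharp bounds in high dimensions, and how close?*

Our main results, Theorems 2.4 and 2.5, answer this for nonnegative, nondecreasing, submodular objectives and for families of moment sets in the sense of Definition 2.2. For the minimum, the matching impossibility result assumes third order bivariate moments. The answer depends only on the graph that joins two variables when they have a prescribed mixed moment. The star turns out to be an optimal choice for both bounds. For (1.2) with $m\ge2$, no constant ratio is attainable for either bound.

The closest earlier results concern univariate information. With given marginals, the minimum is attained by the comonotone distribution; see Lovász [15]. The independent distribution attains a fraction $1-1/e$ of the maximum [1], [5]. Polynomial solvability of moment problems through submodular minimization is studied by Natarajan, Padmanabhan, and Ramachandra [19]; see also [2]. In submodular maximization, recursive greedy methods give logarithmic ratios under path and bounded treewidth constraints [7], [13], and hardness has been amplified by recursion on trees [12].

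Two difficulties are specific to the moment problem. On the algorithmic side, the dual variables form a polynomial of arbitrary sign and size, so no relative error can be allowed on it. On the negative side, the moments are part of the input and may reveal the structure that a hard instance is meant to hide. We credit the tools used for both where they appear.

Section 2 contains the definitions and the main theorems. Section 3 constructs the bounds, and section 4 shows that they cannot be improved. Section 5 treats objectives that also satisfy higher order sign conditions. Section 6 gives examples.

## 2. The MDMP and the graph of the moment set

**Definition 2.1.** A *moment set* is a finite set $H\subset\mathbb N^s$ that contains $2e_1,\dots,2e_s$ and, with any $\alpha$, every $\beta\in\mathbb N^s$ with $\beta\le\alpha$. An *$H$-type polynomial* is a polynomial $p=\sum_{\alpha\in H}p_\alpha z^\alpha$, and we put $\mu(p)=\sum p_\alpha\mu_\alpha$. The graph $G(H)$ has the vertices $1,\dots,s$, and distinct $i,j$ are adjacent if $e_i+e_j\in H$.

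The variables that occur in a monomial $z^\alpha$, $\alpha\in H$, are pairwise adjacent. *Deleting* the variable $j$ means keeping only those $\alpha\in H$ with $\alpha_j=0$.

Let $\mathcal G(0,h)$ be the class of graphs with at most $h$ vertices. For $d\ge1$, a graph belongs to $\mathcal G(d,h)$ if one can remove at most $h$ vertices, called *hubs*, so that every remaining component belongs to $\mathcal G(d-1,h)$. This is a finite version of Schmidt's rank of rayless graphs [23].

**Definition 2.2.** A *family* $\mathcal H$ is a collection of moment sets that is closed under deletion of variables and in which all total orders $\alpha_1+\dots+\alpha_s$ are bounded by a constant $t$.

- The *rank* of $\mathcal H$ is the least $d\ge0$ such that, for some $h$, all graphs $G(H)$, $H\in\mathcal H$, belong to $\mathcal G(d,h)$.
- The *width* of $\mathcal H$ is the least $w\ge1$ such that, for some $h$, each $G(H)$ has at most $h$ hubs whose removal leaves only components with at most $w$ vertices.

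If no such number exists, the value is $\infty$.

Thus $w=1$ means that boundedly many variables meet all edges. If the rank is $0$, then $s$ is bounded and (1.1) has polynomial size.

**Definition 2.3.** A *utility* is a nonnegative, nondecreasing function $f$ on $Z$ such that
$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y),$$
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The inequality is equivalent to the nonpositivity of the mixed second order divided differences.

An instance consists of the lists $Z_j$ and $H$, feasible moments $\mu_\alpha$, and a utility $f$. All data are rational. The utility is accessed by evaluations, and a bound on the encoding length of its values counts toward the input length. An algorithm has *accuracy* $\gamma$ for a quantity $V$ if it returns numbers
$$V'\le V\le V''\qquad\text{with}\qquad V'\ge\gamma V''.$$
A randomized algorithm has to do so with probability at least $2/3$.

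We call an accuracy *unattainable* on $\mathcal H$ if there is $\delta>0$ with the following property. Every algorithm of that accuracy, even a randomized one, needs at least $\exp(s^\delta)$ evaluations on some instances with arbitrarily large $s$ and with input length polynomial in $s$. No complexity hypothesis is involved in this notion.

Put
$$
g(x)=1-e^{-x},\qquad c_0=1,\qquad c_{d+1}=g(c_d),\qquad c_\infty=\lim_{d\to\infty} c_d=0 .
$$

**Theorem 2.4.** *Let $\mathcal H$ be a family of rank $d$, where $1\le d\le\infty$.*

*(a) If $0<\gamma<c_d$, there is a deterministic polynomial time algorithm of accuracy $\gamma$ for $V_{\max}$. It also finds an $H$-type polynomial $p$ with $p\ge f$ on $Z$ and $\mu(p)\le V_{\max}/\gamma$.*

*(b) Every accuracy $\gamma>c_d$ is unattainable for $V_{\max}$.*

**Theorem 2.5.** *Let $\mathcal H$ be a family of width $w$, where $1\le w\le\infty$.*

*(a) If $w<\infty$, there is a deterministic polynomial time algorithm of accuracy $1/w$ for $V_{\min}$.*

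*(b) Suppose that each $H\in\mathcal H$ contains, for every edge $ij$, all moments of $(X_i,X_j)$ of total order at most three. Alternatively, suppose that all graphs $G(H)$ are complete. Then every accuracy $\gamma>1/w$ is unattainable for $V_{\min}$.*

The two algorithms do not use the bound $t$ on the orders. They therefore apply to the star with arbitrary $m\ge2$ and $m_j$. Its graph has the single hub $1$, and we obtain the following.

**Corollary 2.6.** *For the star, $V_{\min}$ is computable exactly in polynomial time, and $V_{\max}$ with any accuracy below $1-1/e$. On every family with unbounded $s$, each accuracy above $1-1/e$ is unattainable for $V_{\max}$.*

The exact computation extends to every submodular $f$. Indeed, adding a suitable affine function makes $f$ a utility and changes the expectation by a known amount.

## 3. Bounds for the MDMP

Let $o$ be the least point of $Z$. We regard a vector that has only some of the coordinates as a point of $Z$ by giving the other coordinates their least values. Write $f(u\mid x)=f(x\vee u)-f(x)$.

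**Lemma 3.1.** *Let $f$ be a utility. Then $f(u\mid x)$ is a utility as a function of $u$ and is nonincreasing in $x$. Moreover, $f(\bigvee_i u_i\mid x)\le\sum_i f(u_i\mid x)$.*

*Proof.* The first assertion holds because the map $u\mapsto x\vee u$ preserves $\vee$ and $\wedge$. If $x\le x'$, then
$$f(x\vee u)+f(x')\ge f(x'\vee u)+f((x\vee u)\wedge x')\ge f(x'\vee u)+f(x),$$
which is the second assertion. The third follows by adding the $u_i$ one at a time. ∎

### 3.1. The maximum

For $0<a\le1$ and an arbitrary function $p$ on $Z$, call $z$ an *$a$-maximizer* of $(f,p)$ if
$$
f(z)-p(z)\ge af(y)-p(y)\qquad\text{for all }y\in Z. \tag{3.1}
$$
The factor $a$ does not multiply $p$.

Suppose that the variables are divided into blocks, so that $Z=D_1\times\dots\times D_r$, and that $p(v_1,\dots,v_r)=\sum_ip_i(v_i)$. Suppose also that, for some rational $a$, we can find an $a$-maximizer of $(f',p_i)$ for every utility $f'$ on $D_i$.

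The following algorithm is a form of the continuous greedy method [5]. It uses Feldman's time-dependent weights [9] to protect the term $p$. It avoids sampling by means of a bounded number of random sets, an idea of Buchbinder and Feldman [4].

**Product Algorithm.**

*Step 0.* Fix an integer $L\ge1$ and put
$$\rho=\frac{L+a}{L+2a},\qquad \lambda_k=\frac{L\rho^{L-k}}{L+2a}.$$
Create $L^2$ cells $(k,l)$, $1\le k,l\le L$, with contents $u^{kl}=o$. Throughout, $R$ denotes the join of the current contents of a random set of cells, each cell being included independently with probability $1/L$. Expectations over $R$ are computed by listing the $2^{L^2}$ cases.

*Step 1.* In round $k=1,\dots,L$, do the following for $i=1,\dots,r$. For each $l$, find an $a$-maximizer $v_l\in D_i$ of $(f_l,p_i)$, where
$$f_l(v)=\lambda_kE\,f(v\mid R\vee u^{kl}).$$
Choose the $l$ for which $f_l(v_l)-p_i(v_l)$ is largest. Put $v_i^k=v_l$ and replace $u^{kl}$ by $u^{kl}\vee v_i^k$.

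*Step 2.* Put $x=o$ and do the following for $i=1,\dots,r$. Erase block $i$ from the contents of all cells. Then choose the $k$ for which $E f(x\vee v_i^k\vee R)-p_i(v_i^k)$ is largest, and replace $x$ by $x\vee v_i^k$. Return the final $x$.

**Lemma 3.2.** *The output is a $(1-\rho^L)$-maximizer of $(f,p)$.*

*Proof.* Fix $y=(y_1,\dots,y_r)$. Let $R_k$ be $R$ at the end of round $k$. Put $M_k=Ef(R_k)$ and $v^k=(v_1^k,\dots,v_r^k)$, and let $u^{kl}$ denote the contents at the end of Step 1.

When $v_i^k$ is inserted, $Ef(R)$ increases by $\Delta_i=f_l(v_i^k)/(L\lambda_k)$. The best $l$ is at least as good as the average one. Hence (3.1) and Lemma 3.1 give
$$
L\lambda_k\Delta_i-p_i(v_i^k)\ge\frac{a\lambda_k}{L}\sum_lE f(y_i\mid R_k\vee u^{kl})-p_i(y_i).
$$
Summing over $i$ and using $\sum_if(y_i\mid x)\ge f(y)-f(x)$, we get
$$
L\lambda_k(M_k-M_{k-1})-p(v^k)\ge a\lambda_k\Big(f(y)-M_k-\frac1L\sum_lEf(u^{kl}\mid R_k)\Big)-p(y). \tag{3.2}
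$$

Now pass from $R_{k-1}$ to $R_k$ by admitting the cells of round $k$ one at a time. By Lemma 3.1, cell $(k,l)$ raises the expectation by at least $L^{-1}Ef(u^{kl}\mid R_k)$. Therefore
$$\frac1L\sum_lEf(u^{kl}\mid R_k)\le M_k-M_{k-1}.$$
Substitute this in (3.2) and divide by $L$. Since $1-\rho=a/(L+2a)$, the result is
$$
\rho^{L-k}M_k-\rho^{L-k+1}M_{k-1}-\frac{p(v^k)}L\ge(1-\rho)\rho^{L-k}f(y)-\frac{p(y)}L .
$$
As $M_0\ge0$, summation over $k$ yields
$$
M_L-\frac1L\sum_kp(v^k)\ge(1-\rho^L)f(y)-p(y). \tag{3.3}
$$

Next consider stage $i$ of Step 2. Let $R$ and $R'$ be the random joins before and after the erasure, and let $\xi_k$ indicate that the cell holding $v_i^k$ is included. By Lemma 3.1,
$$f(x\vee R)\le f(x\vee R')+\sum_k\xi_kf(v_i^k\mid x\vee R').$$
With the other cells fixed, the factor of $\xi_k$ is nonincreasing in $\xi_k$. So the expectation of the $k$th product is at most $L^{-1}Ef(v_i^k\mid x\vee R')$, and
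$$Ef(x\vee R)\le\frac1L\sum_kEf(x\vee v_i^k\vee R').$$
The chosen $k$ therefore satisfies
$$Ef(x\vee v_i^k\vee R')-p_i(v_i^k)\ge Ef(x\vee R)-\frac1L\sum_{k'}p_i(v_i^{k'}).$$
Adding these inequalities over $i$ shows that the final value of $f(x)-p(x)$ is at least the left side of (3.3). ∎

*Proof of Theorem 2.4(a).* Here $d$ is finite. Fix $h$ such that all graphs belong to $\mathcal G(d,h)$. The hubs on all levels can be found in polynomial time by exhaustive search.

We first show, by induction on $d$, that for every fixed rational $a<c_d$ an $a$-maximizer of $(f,p)$ can be found in polynomial time when $p$ is $H$-type. For $d=0$, enumerate $Z$. For $d\ge1$, enumerate the values of the hubs. With these values fixed, $f$ is a utility in the remaining variables, and $p$ is a sum of $H$-type polynomials on the components. Apply the Product Algorithm with the components as blocks, and keep the hub values that give the largest $f-p$. If the blocks are treated with ratio $a'$, then $1-\rho^L\to g(a')$ as $L\to\infty$. It thus suffices to take $a'$ close to $c_{d-1}$ and $L$ a large constant.

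Now fix a rational $a$ with $\gamma<a<c_d$. We use the ellipsoid method with approximate separation, as in [6]. For a rational $V\ge0$, apply the nonemptiness algorithm of [11, Chapter 6] to the polyhedron
$$\{p\ \text{$H$-type}:\ \mu(p)\le V,\ \ p(z)\ge f(z)\ \text{for all }z\in Z\}.$$
Given a query $p$, return the first constraint if it is violated. Otherwise find an $a$-maximizer $z$, and return the constraint at $z$ if it is violated. There are two possible outcomes.

- *Success.* We meet a $p$ for which neither constraint is violated. By (3.1), $p\ge af$ on $Z$, and hence $aV_{\max}\le\mu(p)\le V$.
- *Failure.* The algorithm, having received only valid cuts, reports that the polyhedron is empty. By linear programming duality, $V_{\max}>V$.

If $V=0$ is a success, then $V_{\max}=0$ and $p/a$ is the required polynomial. Otherwise $V_{\max}>0$. Its encoding length is polynomial, because (1.1) has only $|H|$ rows.

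The value $V=\max f$, attained at the greatest point of $Z$, is a success. After polynomially many bisections we have a failure $V_-$ and a success $V_+$ with $V_-\ge(\gamma/a)V_+$. Return the interval $[V_-,V_+/a]$ and the polynomial $p/a$ found at $V_+$. ∎

### 3.2. The minimum

Let $\varphi$ be a nondecreasing submodular set function with $\varphi(\emptyset)=0$. Its Lovász extension is
$$\hat\varphi(y)=\int_0^\infty\varphi(\{e:y_e\ge u\})\,du\qquad(y\ge0).$$
We use the following facts from [15]. The value $\hat\varphi(y)$ is the maximum of $\langle\nu,y\rangle$ over the vectors $\nu$ of successive increments of $\varphi$ along orderings of the ground set. Each such vector satisfies $\nu(S)\le\varphi(S)$ for all $S$, and a maximizing one is found by sorting $y$.

The loss of a factor $w$ below parallels the rounding of Iwata and Nagano [14]. In our setting the rounding must also preserve all the moments.

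*Proof of Theorem 2.5(a).* Remove the hubs, and let $D_1,\dots,D_r$ be the grids of the components. For each hub value $x$, introduce nonnegative variables $q(x)$ and $q_i(x,v)$, $v\in D_i$, with $\sum_vq_i(x,v)=q(x)$. They represent the joint distributions of the hubs and one component.

Each monomial of $H$ meets at most one component. The moment conditions are therefore linear equations in $q$, and they define a polytope $Q$ of polynomial size.

Identify a pair $(j,k)$, where $j$ is not a hub and $1\le k\le n_j$, with the point that has $j$th coordinate $z_{jk}$ and is least elsewhere. For a set $S$ of such pairs put $\varphi_x(S)=f(\bigvee S\mid x)$. By Lemma 3.1 this set function is nondecreasing and submodular. Let $y^x_{jk}$ be the mass that $q$ gives to the event that the hubs equal $x$ and $X_j\ge z_{jk}$. Define
$$\Lambda(q)=\sum_x\big(q(x)f(x)+\hat\varphi_x(y^x)\big),\qquad \Lambda^*=\min_{q\in Q}\Lambda(q).$$
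Sorting provides a separation oracle, so $\Lambda^*$ is computable in polynomial time [11]. We claim that
$$\Lambda^*\le V_{\min}\le w\Lambda^*.$$

Put $S(X)=\{(j,k):X_j\ge z_{jk}\}$. When the hubs equal $x$, we have $f(X)=f(x)+\varphi_x(S(X))$. If $X$ is feasible and has the marginals $q$, the inequalities $\nu(S)\le\varphi_x(S)$ give $\Lambda(q)\le Ef(X)$. This proves the first inequality.

For the second, take $q\in Q$ and condition on a hub value $x$ with $q(x)>0$. Within component $i$, use randomized probability transforms to realize the conditional distribution together with uniform variables $U_j$ on $[0,1]$ such that, almost surely,
$$X_j\ge z_{jk}\iff U_j\le y^x_{jk}/q(x).$$
The minimum $T_i$ of these at most $w$ uniform variables has a continuous distribution function $F_i$ with $F_i(u)\le wu$.

Each $F_i(T_i)$ is uniform. We may therefore couple the components so that all $F_i(T_i)$ equal one uniform variable $U$. Doing so for every $x$ produces a distribution with the marginals $q$, which is feasible for (1.1).

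In this coupling $U_j\ge U/w$ for all $j$. Hence $S(X)\subset\{e:y^x_e\ge q(x)U/w\}$, and
$$q(x)\,E[\varphi_x(S(X))\mid x]\le w\hat\varphi_x(y^x).$$
Thus $Ef(X)\le w\Lambda(q)$. ∎

## 4. The limits of accuracy

We hide a random structure in a symmetric objective. This method was used for maximization in [18] and for minimization in [10], [14]. Here the structure must be invisible to the moments as well.

**Lemma 4.1.** *Fix $Z$, $H$, and the moments, and let $V$ denote either $V_{\min}$ or $V_{\max}$. Let $f^0$ be a utility and $f^\pi$ a random utility such that*
$$P(f^\pi(z)\ne f^0(z))\le\eta\qquad\text{for every }z\in Z.$$
*Suppose that, for every $\pi$, the smaller of $V(f^0)$ and $V(f^\pi)$ is less than $\gamma$ times the larger. Then an algorithm of accuracy $\gamma$ needs at least $1/(3\eta)$ evaluations.*

*Proof.* Suppose that the algorithm makes at most $N$ evaluations on $f^0$. With probability at least $2/3-N\eta$, its run on $f^0$ is correct and coincides with its run on $f^\pi$. The interval returned cannot contain both values. Hence $2/3-N\eta\le1/3$. ∎

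For a prime $b>t$ let $\Omega=\mathbb F_b\times\mathbb F_b$. For $\pi\in\mathbb F_b^b$, let $\mathcal C_\pi$ consist of the sets
$$\{(i,\pi_i+A(i)):i\in\mathbb F_b\},$$
where $A$ runs over the polynomials of degree less than $t$. This is a translate of a Reed–Solomon code. We write $y(S)=\sum_{u\in S}y_u$.

**Lemma 4.2.** *(i) Distinct members of $\mathcal C_\pi$ share fewer than $t$ points.*

*(ii) For fixed $\pi$, the second coordinates of a uniformly chosen member at any $t$ places are independent and uniform.*

*(iii) If $y\in[0,1]^\Omega$ is fixed, $y(\Omega)\le Kb$, and $\pi$ is uniform, then*
$$P\big(y(C)>\varepsilon b\text{ for some }C\in\mathcal C_\pi\big)\le b^te^{2K-\varepsilon b}.$$

*Proof.* Parts (i) and (ii) follow from Lagrange interpolation. For fixed $A$, the number $y(C)$ is a sum of independent variables in $[0,1]$ with total mean at most $K$. Thus $Ee^{y(C)}\le e^{2K}$. Markov's inequality and summation over $A$ give (iii). ∎

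### 4.1. The maximum

**Lemma 4.3.** *Fix $0<\varepsilon<1/4$. There is a function $\phi$ with $0\le\phi\le g$ on $[0,\infty)$ and, for all large primes $b$, there are smooth functions $\Phi_\pi:[0,1]^\Omega\to[0,1]$ with the following properties.*

*(i) $\Phi_\pi(0)=0$. All first partial derivatives of $\Phi_\pi$ are nonnegative, and all second partial derivatives are nonpositive.*

*(ii) $\Phi_\pi(x\mathbf 1_C)\ge x/(1+4\varepsilon)$ for $C\in\mathcal C_\pi$ and $0\le x\le1$.*

*(iii) For fixed $y$ and uniform $\pi$, we have $\Phi_\pi(y)=\phi(y(\Omega)/b)$ except with probability at most $e^{-\varepsilon b/2}$.*

*Proof.* Choose a smooth function $\sigma$ on $[0,1]$ that vanishes on $[0,2\varepsilon]$ and satisfies $0\le\sigma'\le1-\varepsilon$ and $\sigma(x)\ge x-4\varepsilon$. Put $B(x)=\int_0^x\sigma/(1-\sigma)$. Then $1+B'=1/(1-\sigma)\in[1,1/\varepsilon]$, and so
$$
0\le B''\le(1-\varepsilon)(1+B')^2\le\varepsilon^{-2},\qquad
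-\log\Big(1-\frac{x}{1+4\varepsilon}\Big)\le x+B(x)\le\frac1\varepsilon. \tag{4.1}
$$

Choose a smooth $\chi:[0,1]\to[0,1]$ that is $0$ on $[0,\varepsilon]$ and $1$ on $[2\varepsilon,1]$. Put $K=1+1/\varepsilon$, and choose a smooth nonincreasing $\kappa$ that is $1$ up to $K-1$ and $0$ from $K$ on. Let $\phi(x)=\int_0^xe^{-u}\kappa(u)\,du$. Then $\phi'\ge0$ and $\phi''\le-\phi'$.

With the notation $a_S=y(S)/b$, define
$$
\Psi=a_\Omega+\sum_{C}B(a_C)-\varepsilon^{-2}\sum_{C\ne C'}\chi(a_C)\chi(a_{C'})\,a_{C\cap C'}^2 ,
$$
where $C,C'$ run over $\mathcal C_\pi$. The last sum will compensate for the overlaps between members of the code.

Consider the region $a_\Omega\le K+2$. If $J$ members satisfy $a_C>\varepsilon$, then $a_\Omega\ge J\varepsilon-J^2t/b$. For large $b$ this excludes $J=\lceil(K+3)/\varepsilon\rceil$. So at each point all but boundedly many terms of $\Psi$ vanish together with their derivatives.

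Let subscripts denote derivatives with respect to the variables $y_u/b$. The numbers $D_u=1+\sum_{C\ni u}B'(a_C)$ are bounded and at least $1$. Since $a_{C\cap C'}\le t/b$, we have, uniformly in $y$ and $\pi$,
$$\Psi_u=D_u+O(1/b),$$
$$
\Psi_{uv}=\sum_{C\ni u,v}B''(a_C)-2\varepsilon^{-2}\sum_{\substack{C\ne C'\\ u,v\in C\cap C'}}\chi(a_C)\chi(a_{C'})+O(1/b).
$$

Let $k$ be the number of members that contain $u$ and $v$ and have $a_C>2\varepsilon$. If $k\le1$, the first sum is at most $(1-\varepsilon)D_uD_v$ by (4.1). If $k\ge2$, the first sum is at most $k\varepsilon^{-2}$, while the subtracted term is at least $k(k-1)\varepsilon^{-2}$. In both cases, for large $b$,
$$\Psi_u>0,\qquad \Psi_{uv}\le\Psi_u\Psi_v .$$
This includes the case $u=v$.

Put $\Phi_\pi=\phi(\Psi)$ where $a_\Omega\le K+2$, and $\Phi_\pi=\phi(K)$ where $a_\Omega\ge K+1$. The two definitions agree on the overlap, because $\Psi\ge a_\Omega-O(b^{-2})$. Property (i) follows from
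$$(\phi\circ\Psi)_{uv}\le\phi'(\Psi)\,(\Psi_{uv}-\Psi_u\Psi_v)\le0 .$$

At $y=x\mathbf 1_C$ we have $a_{C'}\le t/b\le\varepsilon$ for $C'\neq C$. Hence $\Psi=x+B(x)$, and (4.1) gives (ii).

Finally, $\Phi_\pi(y)=\phi(a_\Omega)$ if $a_\Omega\ge K+1$ or if all $a_C\le\varepsilon$. So (iii) follows from Lemma 4.2(iii). ∎

Let $T(N,d)$ be the rooted tree of height $d$ in which every node of depth less than $d$ has $N$ children. A random zero-one vector $(Y_v)$ on its nodes is *nested* if $Y_{\rm root}=1$ and $Y_u\le Y_v$ whenever $u$ is a child of $v$.

**Lemma 4.4.** *Let $Y$ be nested, with $\sum_{\operatorname{depth}v=k}EY_v\le b^k$ for all $k$, and let $\theta\ge0$. Let $F_v\ge0$ be random variables that vanish when $Y_v=0$ and equal $Y_v$ at the leaves. Suppose that, at all other nodes,*
$$F_v\le g\Big(b^{-1}\sum_{u\text{ child of }v}F_u\Big)+\theta.$$
*Then $EF_{\rm root}\le c_d+d\theta$.*

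*Proof.* Put $W_k=b^{-k}\sum_{\operatorname{depth}v=k}EF_v$ and $\nu=b^{-k}\sum_{\operatorname{depth}v=k}EY_v\le1$. If $\nu=0$, then $W_k=0$. Otherwise, since $g$ is concave and $g(0)=0$, Jensen's inequality gives
$$W_k\le\nu\, g(W_{k+1}/\nu)+\theta\le g(W_{k+1})+\theta .$$
The assertion follows because $W_d\le1$ and $g$ is increasing and 1-Lipschitz on $[0,\infty)$. ∎

**Lemma 4.5.** *Let $\mathcal H$ have rank at least $d\ge1$, and suppose that no path in its graphs has more than $\ell$ vertices. Then for every $N\ge2$, some $G(H)$ contains disjoint connected sets $A_v$, indexed by the nonroot nodes of $T(N,d)$, such that an edge joins $A_u$ to $A_v$ whenever $u$ is a child of $v$. The sets have at most $\ell N^d$ vertices in total.*

*Proof.* Take a depth-first search forest of a graph of the family, and attach its trees to an artificial root. Every edge of the graph joins a vertex to one of its ancestors.

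Starting from the leaves, define the *level* of a node $x$ as the largest $k$ such that either $k=0$ or $x$ has $N$ pairwise incomparable proper descendants of level at least $k-1$. Levels do not decrease toward the root.

We claim that if $x$ has level at most $k$, then the graph induced on its subtree belongs to $\mathcal G(k,N\ell)$. The nodes of level at least $k$ in this subtree include no $N$ pairwise incomparable ones. They therefore lie on fewer than $N$ paths from $x$, and comprise at most $N\ell$ vertices of the graph. For $k=0$ these are all the vertices. For $k\ge1$, their removal leaves components that are subtrees with roots of level at most $k-1$. The claim follows by induction.

By the assumption on the rank, the artificial root has level at least $d$ in some graph. Choose $N$ incomparable descendants of level at least $d-1$, and continue in the same way below each of them. The chosen nodes form a copy of $T(N,d)$. Let $A_v$ consist of $v$ and the interior vertices of the tree paths from $v$ to its chosen children. Incomparability makes these sets disjoint, and they all lie on the $N^d$ paths from the root to the chosen leaves. ∎

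*Proof of Theorem 2.4(b).* If the rank is infinite, let $d$ be any finite positive integer with $c_d<\gamma$. Choose $\varepsilon$ so small that $c_d<\gamma(1+4\varepsilon)^{-d}$. Let $b$ be a large prime and $T=T(b^2,d)$. Index the children of each internal node $v$ by $\Omega$, and give $v$ an independent uniform shift $\pi^v$. Let $\pi$ be the collection of these shifts.

*The objectives.* For a zero-one vector $x$ on the leaves, put $F^\pi_v=F_v^0=x_v$ at the leaves. At an internal node put
$$
F_v^\pi=\Phi_{\pi^v}\big((F_u^\pi)_u\big),\qquad F_v^0=\phi\Big(b^{-1}\sum_uF_u^0\Big),
$$
where $u$ runs over the children of $v$.

These functions of $x$ are utilities, by induction on the height. For two leaves below different children, the mixed difference is nonpositive because the mixed derivatives of the outer function are. For two leaves below the same child, use the fact that a nondecreasing concave function of a utility is submodular.

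Write $F^\pi$ and $F^0$ for the functions at the root. For fixed $x$ the vectors $(F_u^0(x))_u$ are not random. Applying Lemma 4.3(iii) at each internal node gives
$$
P\big(F^\pi(x)\ne F^0(x)\big)\le b^{2d}e^{-\varepsilon b/2}. \tag{4.2}
$$

*A good distribution.* Fix $\pi$. Independently at each internal node $v$, mark the children in a uniformly chosen member of $\mathcal C_{\pi^v}$. Let $Y_v=1$ if all nonroot nodes on the path to $v$ are marked, and $Y_v=0$ otherwise.

Then $Y$ is nested, and exactly $b^k$ nodes of depth $k$ have $Y_v=1$. By Lemma 4.3(ii) and monotonicity,
$$F^\pi(Y)\ge(1+4\varepsilon)^{-d}.$$
By Lemma 4.2(ii), the joint distribution of $Y$ on any $t$ paths from the root does not depend on $\pi$.

*The moments.* We encode $Y$ as a vector $X$ in which each variable depends on $Y$ along only one path from the root. A monomial contains at most $t$ variables, so the moments of $X$ will not depend on $\pi$. We also show that every $X'$ with these moments determines a nested $Y'$ with $EY'_v=EY_v$ for all $v$. There are two cases.

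*Case 1: the path lengths in the graphs of $\mathcal H$ are bounded.* Take the sets $A_v$ of Lemma 4.5 and delete all other variables. Put $Z_j=\{0,1\}$ and $X_j=Y_v$ for $j\in A_v$.

On an edge $ij$ within $A_v$, the moments give $E(X'_i-X'_j)^2=0$. So the variables in $A_v$ have a common value $Y'_v$. On an edge from $i\in A_v$ to $j\in A_u$, where $u$ is a child of $v$, they give $E[X_j'(1-X_i')]=0$. Hence $Y'$ is nested, and its means are prescribed.

*Case 2: the graphs contain arbitrarily long paths.* Let $v_1,\dots,v_s$ be the depth-first walk around $T$, which traverses every edge twice. Take a path with $s$ vertices in some $G(H)$, number its vertices in order, and delete all other variables. Put $Z_j=\{0,\dots,\operatorname{depth}v_j\}$. Let $X_j$ count the nonroot nodes $u$ on the path to $v_j$ that have $Y_u=1$.

Consider two consecutive positions of the walk. Let $\xi$ be the value of $X'$ at the parent, of depth $k$, and let $\zeta$ be its value at the child. The second order moments give
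$$E[(\zeta-\xi)(\zeta-\xi-1)]=0,\qquad E[(\zeta-\xi)(k-\xi)]=0.$$
By the first equation, $\zeta-\xi\in\{0,1\}$. By the second, the value $1$ occurs only when $\xi=k$. Hence $\xi=\min(\zeta,k)$.

By induction from the leaves, all visits to a node carry the same value. Let $Y'_v$ indicate that this value equals the depth of $v$. Then $Y'$ is nested. At the child, $Y'$ equals $\zeta-\xi$, so its mean is prescribed.

*Conclusion.* In both cases $s=\Theta(b^{2d})$, and the value of $Y'$ at a leaf indicates that a certain variable has its largest value. Substituting these indicators in $F^\pi$ and $F^0$ gives utilities $f^\pi$ and $f^0$ on $Z$. The vector $X$ and Lemma 4.4 show that
$$V_{\max}(f^\pi)\ge(1+4\varepsilon)^{-d},\qquad V_{\max}(f^0)\le c_d.$$

It remains to make the values rational. Let $M=b^{2d}$ and $\delta_0=M^{-3}$, and let $|x|$ be the number of ones in $x$. Replace each of the functions $F=F^\pi,F^0$ by
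$$\delta_0\lfloor F/\delta_0\rfloor+\delta_0|x|(2M-|x|).$$
Rounding changes a mixed difference by less than $2\delta_0$. The added term is increasing and has mixed differences $-2\delta_0$. So the new functions are utilities. They still satisfy (4.2), and they differ from the old ones by at most $1/M$.

For large $b$, Lemma 4.1 now gives a lower bound of $\exp(s^{1/(3d)})$ evaluations. All input numbers have polynomial length. ∎

### 4.2. The minimum

**Lemma 4.6.** *Under either hypothesis of Theorem 2.5(b), let $W$ be a connected set of $k\ge2$ vertices of $G(H)$. We can number its variables $1,\dots,k$ and choose their supports and points $\zeta^1,\dots,\zeta^k$ with the following properties.*

*(i) The coordinate $\zeta^l_j$ is the largest element of $Z_j$ if and only if $l=j$.*

*(ii) Every distribution with the same moments on $W$ as the uniform distribution on these points is concentrated on them.*

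*Proof.* If $W$ is complete, take the unit vectors in $\{0,1\}^k$ and use $E(\sum_jX_j-1)^2=0$.

Otherwise, number the vertices so that each $j\ge2$ has a neighbor $i=i(j)<j$. Put $\zeta_1^l=k+1-l$. For $j\ge2$ put
$$\zeta_j^l=\zeta_i^l\quad(l\ne j),\qquad\zeta_j^j=k+j .$$
Let $Z_j$ be the set of the $k$ distinct numbers $\zeta_j^l$. The number $k+j$ exceeds all elements of $Z_i$, so (i) holds.

For $j\ge2$ put $a=\zeta_i^j$. The third order moments give
$$E[(k+j-X_j)(X_j-X_i)^2]=0,\qquad E[(X_j-X_i)(X_i-a)^2]=0.$$
By the first equation, $X_j=X_i$ or $X_j=k+j$ almost surely. The integrand in the second equation is then nonnegative, and so $X_j=k+j$ forces $X_i=a$. Thus the values of $X_i$ and $X_j$ belong to the same index $l$. Since $W$ is connected, (ii) follows. ∎

*Proof of Theorem 2.5(b).* We may assume that $w\ge2$. Choose $\varepsilon>0$ with $1/w+2\varepsilon<\gamma$.

We shall find $b$ disjoint connected sets $W_i$ of equal size, delete all other variables, and apply Lemma 4.6 to each set. Let $S(z)$ be the set of pairs $(i,l)$ such that the $l$th variable of $W_i$ has its largest value. The map $z\mapsto S(z)$ preserves joins and meets, so a nonnegative nondecreasing submodular function of $S$ is a utility.

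The moments will be those of a vector that is uniform on the points of Lemma 4.6 within each $W_i$. Every feasible distribution then has $|S|=b$ almost surely. Consequently,
$$f^0=\min(|S|,b)\qquad\text{has}\qquad V_{\min}(f^0)=b.$$

*Case 1: $w$ is finite.* After the hubs are removed, the number of components with exactly $w$ vertices is unbounded over $\mathcal H$. Otherwise these components could be added to the hubs, and the width would be smaller. Let the $W_i$ be $b$ such components.

For $\pi\in(\mathbb Z/w\mathbb Z)^b$, define the $w$ disjoint sets $C_l=\{(i,\pi_i+l):1\le i\le b\}$. Let $X$ be the vector that corresponds to a uniformly chosen $C_l$. No monomial meets two components, so the moments do not depend on $\pi$. Put $r=\lceil(1/w+\varepsilon)b\rceil$ and
$$f^\pi=\min\Big(b,\ \sum_l\min(|S\cap C_l|,r)\Big).$$
This is a utility with $V_{\min}(f^\pi)\le r$.

It agrees with $f^0$ at $S$ if all the numbers $|S\cap C_l|$ are at most $r$, and also if all are at least $b/w$. In the remaining case, two of them differ by more than $\varepsilon b$. For uniform $\pi$, each is a sum of $b$ independent indicators with total mean $|S|/w$. By Hoeffding's inequality, the probability of disagreement is at most $2we^{-\varepsilon^2b/2}$. Apply Lemma 4.1, with $s=wb$.

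*Case 2: $w$ is infinite.* For every prime $b$, some graph contains $b$ disjoint connected sets of $b$ vertices. Otherwise a maximal collection of such sets would have fewer than $b^2$ vertices, and its removal would leave only components with fewer than $b$ vertices.

Identify the pairs $(i,l)$ with $\Omega$, and let $X$ correspond to a uniformly chosen member of $\mathcal C_\pi$. By Lemma 4.2(ii), its moments do not depend on $\pi$.

We use a variant of a construction of Balcan and Harvey [3]. Put
$$r=\lceil\varepsilon b\rceil,\qquad\tau=\lceil2/\varepsilon\rceil,\qquad\psi(k)=rk-t\binom k2 .$$
For large $b$, the function $\psi$ is increasing on $\{0,\dots,2\tau\}$ and is at least $rk/2$ there. In particular, $\psi(\tau)\ge b$. For $J\subset\mathcal C_\pi$ let $A_J$ be the union of the members of $J$. Define
$$f^\pi(S)=\min\Big(b,\ \min_{|J|\le\tau}\big(\psi(|J|)+|S\setminus A_J|\big)\Big).$$
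This function is nonnegative and nondecreasing.

To prove submodularity, take two sets $S,S'$. If one of them has the value $b$, monotonicity suffices. Otherwise let $J,J'$ attain their values, and put $n=|J\setminus J'|\,|J'\setminus J|$. Counting element by element gives
$$
|(S\cup S')\setminus A_{J\cup J'}|+|(S\cap S')\setminus A_{J\cap J'}|
\le|S\setminus A_J|+|S'\setminus A_{J'}|+|(A_J\cap A_{J'})\setminus A_{J\cap J'}| .
$$
The last term is at most $tn$ by Lemma 4.2(i). On the other hand,
$$\psi(|J\cup J'|)+\psi(|J\cap J'|)=\psi(|J|)+\psi(|J'|)-tn .$$
Adding the two relations proves submodularity. The collection $J\cup J'$ bounds $f^\pi(S\cup S')$ even when it has more than $\tau$ members, because then $\psi(|J\cup J'|)\ge b$.

We have $f^\pi(C)\le r$ for $C\in\mathcal C_\pi$, and so $V_{\min}(f^\pi)\le r$. Suppose that $f^\pi(S)\ne f^0(S)$. Then some nonempty $J$ with $|J|\le\tau$ satisfies
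$$\psi(|J|)+|S\setminus A_J|<\min(|S|,b).$$
Hence $|S|\le(\tau+1)b$, and $|S\cap C|>\varepsilon b/2$ for some $C\in J$. By Lemma 4.2(iii), this has probability exponentially small in $b$. Apply Lemma 4.1, with $s=b^2$. ∎

## 5. Higher order sign conditions

The dual feasible bases of [16], [17] rely on the signs of higher order divided differences. We give three results in which such conditions do not remove the obstacles found above.

Call a nonnegative function *alternating* if its divided differences of odd total order are nonnegative and those of positive even total order are nonpositive. This is the sign pattern of the utility functions of Prékopa and Mádi-Nagy [22]. It is also the sign pattern of the indicator of $z\ne o$, which is used to bound the probability of a union of events.

**Theorem 5.1.** *On a family $\mathcal H$, the value $V_{\min}$ is computable exactly in polynomial time if and only if the width is $1$. This remains true when $f$ is required to be alternating.*

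*Proof.* Sufficiency is Theorem 2.5(a). If the width exceeds $1$, the graphs have arbitrarily large matchings. Keep the $s=2k$ variables of a matching with $k$ edges, and give them the supports $\{0,1\}$.

Let $A$ be the set of the $2^k$ points that have exactly one coordinate $1$ on each matching edge. Prescribe the moments of the uniform distribution on $A$. Since $E(X_i+X_j-1)^2=0$ on the matching edges, every feasible distribution is concentrated on $A$.

The function $f^0(z)=1-2^{-|z|}$ is alternating and is constant on $A$. All its differences have absolute value at least $2^{-s}$. Lower its value at a uniformly chosen point $\pi\in A$ by $2^{-s}$. The resulting function $f^\pi$ is alternating and has a smaller $V_{\min}$. Apply Lemma 4.1 with $\gamma=1$ and $\eta=2^{-k}$. ∎

Assumption 1 of [16] requires three kinds of divided differences to be nonnegative: the univariate ones of order $m_j+1$, the bivariate ones of order $m+1$, and the mixed ones of order two.

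**Theorem 5.2.** *Consider stars with fixed odd $m\ge3$, bounded odd $m_j$, and supports $\{0,\dots,n\}$ with fixed $n\ge1$. Every accuracy above $1-1/e$ is unattainable for $V_{\max}$, even if $-f$ satisfies Assumption 1 of [16].*

*Proof.* Use the functions $F$ and the vector $Y$ from the proof of Theorem 2.4(b), with $d=1$. Put $X_1=0$, and put $X_j=nY_j$ for the other $b^2$ variables. The equations $E[X_j(n-X_j)]=0$ force the values $0$ and $n$. That proof therefore applies to
$$f(z)=F\big((\mathbf 1_{z_j>0})_{j\ge2}\big).$$

A divided difference of $\mathbf 1_{z>0}$ of order $k\ge1$ is zero or has the sign $(-1)^{k-1}$. Since $F$ is nondecreasing and submodular, every univariate or bivariate divided difference of $f$ of positive even order is nonpositive. ∎

For explicitly given alternating functions, the constants $c_d$ still limit every method that produces a majorizing polynomial, as a dual feasible basis does. We need the following theorem of Feige, Lovász, and Tetali [8]. For all $K,\varepsilon>0$, given a hypergraph and an integer $b$, it is NP-hard to distinguish between two cases:

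- **(Y)** some $b$ vertices meet all edges;
- **(N)** for $1\le k\le Kb$, any $k$ vertices meet at most a fraction $1-(1-1/b)^k+\varepsilon$ of the edges.

**Theorem 5.3.** *Fix $1\le d<\infty$ and $\gamma>c_d$. Consider instances with supports $\{0,1\}$, moments of order at most two, a forest $G(H)\in\mathcal G(d,1)$, and an alternating $f$ given by an arithmetic formula. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial time algorithm finds, on all these instances, an $H$-type polynomial $p\ge f$ with $\mu(p)\le V_{\max}/\gamma$.*

*Proof.* Choose a small rational $\varepsilon>0$ with $\gamma(1-\varepsilon)>c_d+2d\varepsilon$, and put $K=\log(1/\varepsilon)$. Take a hypergraph with $N$ vertices and edge set $\mathcal E$. Bounded values of $b$ can be treated by enumeration, so we may assume that $b$ is large. In case (N), any $k$ vertices then meet at most a fraction $g(k/b)+2\varepsilon$ of the edges. This holds for all $k$, since it is trivial for $k>Kb$.

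On $T(N,d)$, index the children of each node by the vertices of the hypergraph. Put $F_v=x_v$ at the leaves and
$$F_v=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\Big(1-\prod_{u\in e}(1-F_u)\Big)$$
at the other nodes. The function $f=F_{\rm root}$ has a formula of polynomial size. Choosing an edge independently at every internal node represents $f$ as a mixture of functions $1-\prod_{j\in A}(1-x_j)$. Hence $f$ is alternating.

The displayed expression is the expected fraction of edges met by a random set that contains each $u$ independently with probability $F_u$. In case (N), Jensen's inequality therefore gives
$$F_v\le g\Big(b^{-1}\sum_uF_u\Big)+2\varepsilon.$$

Take the nonroot nodes as variables and the tree edges between them as $G(H)$. Let $Q$ be the full-dimensional polytope
$$0\le y_v\le y_{\operatorname{parent}(v)},\qquad\sum_{\operatorname{depth}v=k}y_v\le b^k\qquad(y_{\rm root}=1).$$
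For $y\in Q$, prescribe the moments $\mu^y$ of the vector $(\mathbf 1_{U\le y_v})_v$, where $U$ is uniform on $[0,1]$. These moments are affine in $y$, and they force every feasible vector to be nested. Let $V(y)$ be the corresponding maximum. It is a nonnegative concave function of $y$.

In case (N), Lemma 4.4 gives $V\le c_d+2d\varepsilon$ on $Q$. In case (Y), using the $b$ covering vertices recursively gives a zero-one point $y^*\in Q$ with $V(y^*)=1$. Then $V\ge1-\varepsilon$ on
$$Q^*=(1-\varepsilon)y^*+\varepsilon Q.$$
The logarithm of the reciprocal of the volume of $Q^*$ is polynomially bounded.

Run the central-cut ellipsoid method [11], starting from a ball that contains $Q$. At a point outside $Q$, cut with a violated inequality. At a point $y\in Q$, call the supposed algorithm and obtain $p$.

- If $\mu^y(p)\ge1-\varepsilon$, then $V(y)\ge\gamma(1-\varepsilon)$, and we are in case (Y).
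- Otherwise cut with the inequality $\mu^{y'}(p)\ge1-\varepsilon$ in the variable $y'$. It excludes $y$, and in case (Y) it holds on $Q^*$. If its left side is constant, we are in case (N).

If no decision is reached, then after polynomially many steps the ellipsoid is too small to contain $Q^*$, and we are in case (N). The two cases are thus distinguished in polynomial time. ∎

## 6. Examples

**Example 6.1.** The table gives the supremum of the accuracies attainable in polynomial time for several patterns, each closed under deletion of variables. Except in the last row, all moments of total order at most three are given for every adjacent pair.

| Pattern of mixed moments | Rank | Width | $V_{\max}$ | $V_{\min}$ |
|---|---|---|---|---|
| the star (1.3) | 1 | 1 | $c_1\approx0.632$ | $1$ |
| one hub and disjoint connected groups of fixed size $k$ | 1 | $k$ | $c_1\approx0.632$ | $1/k$ |
| trees of height 2 | 2 | $\infty$ | $c_2\approx0.469$ | $0$ |
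| trees of height 3 | 3 | $\infty$ | $c_3\approx0.374$ | $0$ |
| consecutive pairs $(X_j,X_{j+1})$ | $\infty$ | $\infty$ | $0$ | $0$ |
| total order (1.2), fixed $m\ge2$ | $\infty$ | $\infty$ | $0$ | $0$ |

The star and the chain of consecutive pairs use the same number of mixed moments, yet they lie at opposite ends of the table.

**Example 6.2.** Take the star with $s=r^2+1$, $r\ge2$, supports $\{0,1,2,3\}$, and $m=m_j=3$. Prescribe the moments for which $X_1=0$ and each other variable equals $3$ with probability $1/r$ and $0$ otherwise. Let $k(z)$ count the nonzero coordinates among $z_2,\dots,z_s$, and put
$$f(z)=\min\{k(z),\ 1+k(z)/r,\ r\}.$$
As in the proof of Theorem 5.2, $-f$ satisfies Assumption 1 of [16]. Since $E\,k(X)=r$, concavity gives $V_{\max}\le2$. A uniformly chosen set of $r$ nonzero coordinates attains this value.

The function $f$ does not depend on $z_1$. Every interpolation polynomial of the Min Algorithm therefore agrees on $Z$ with
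$$f(z^0)+\sum_{j\ge2}\big(f(z^0\text{ with $j$th coordinate }z_j)-f(z^0)\big),$$
where $z^0_2=\dots=z^0_s$ is either $0$ or $3$. In the first case this function is $k(z)$. In the second it is the constant $r$. So the best bound of the Min Algorithm is $r=\sqrt{s-1}$. Theorem 2.4(a), with $\gamma=0.63$, gives a bound below $3.18$ for every $s$.

Our algorithms use the ellipsoid method and involve large constants, and we make no claim about their practical speed. We have also left open the exact threshold for $V_{\min}$ on families of width greater than one that satisfy neither hypothesis of Theorem 2.5(b).
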